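# Proliferation of Asymmetric Spurious Minima in Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the squared loss of a two-layer ReLU network with $d$ Gaussian inputs, $k$ neurons and the identity target. The analytic theory of its spurious minima rests on the observation that they are highly symmetric. Arjevani and Field conjectured that the isotropy group of a non-degenerate spurious minimum is always non-trivial and conjugate to a diagonal subgroup. We disprove both assertions. For infinitely many $d$, and with $k<3d$, there are non-degenerate spurious minima with no symmetry at all, and every finite group occurs as an isotropy group. Each group is realized by at least $\exp(d^{3/2-o(1)})$ minima that are pairwise inequivalent under permutations of neurons and inputs. All of them have asymptotically the same loss. The minima are indexed by combinatorial designs and arise by splitting neurons along the standard representation of a symmetric group.

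## 1 Introduction

How does a nonconvex loss landscape change when a network is made wider? A standard model for this question is the fitting of a two-layer ReLU network to a target network with orthonormal weights. With $\varphi(z)=\max\{0,z\}$, the loss is

$$
\mathcal L(W)=\frac12\,\mathbb E_{\mathbf x\sim\mathcal N(0,I_d)}\Big[\Big(\sum_{i=1}^k\varphi(w_i\cdot \mathbf x)-\sum_{j=1}^d\varphi(\mathbf x_j)\Big)^2\Big],\tag{1}
$$

where $w_1,\dots,w_k$ are the rows of $W\in M(k,d)$, the space of $k\times d$ matrices, and $k\ge d$.

This loss has spurious, that is non-global, local minima [2]. It is invariant under permutations of the rows and of the columns of $W$, and the minima found numerically are fixed by large groups of such permutations [3]. This *principle of least symmetry breaking* is what makes the minima accessible to analysis. A symmetric minimum lies in a fixed point space of bounded dimension, where its loss and Hessian spectrum can be expanded in fractional powers of $1/d$ [4, 5].

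Arjevani and Field [1] used these expansions to prove that one or two additional neurons turn certain families of minima into saddles. They also conjectured that every non-degenerate spurious minimum of (1) is symmetric. Two questions therefore decide how much of the landscape the symmetric families describe. Must a minimum have any symmetry? And how many different minima can an over-parameterized network have?

**Theorem 1 (Informal).** *For infinitely many $d$, and a width $k$ with $d<k<3d$:*

- *There are non-degenerate spurious minima with trivial isotropy.*
- *Every finite group is the isotropy group of a non-degenerate spurious minimum, once $d$ is large.*
- *For each group there are at least $\exp(d^{3/2-o(1)})$ such minima, counted up to all permutations of rows and columns.*
- *Their losses agree to leading order and are $\Theta(d^{-1/3})$.*

The precise statement is Theorem 4. The symmetry group of the loss has order $\exp(O(d\log d))$, so the minima far outnumber its elements. Being non-degenerate, each of them attracts an open set under gradient flow and survives small perturbations of the target.

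The mechanism is as follows. A set $P$ of about $d^{2/3}$ target neurons is fitted with the wrong sign. Every other target neuron is fitted by one large neuron and a pair of small, oppositely oriented *twins*. Each pair lowers the loss by separating, and prefers to do so inside the standard representation of the symmetric group of $P$. To leading order, all directions in that representation are equally good. A quartic term breaks the tie and selects the vectors whose entries all have the same modulus. Each pair can thus store a sign vector of length $|P|$. The vectors stored by all the pairs form a design, and the isotropy group of the minimum is the automorphism group of that design.

We now place the result among earlier work.

**Symmetry of spurious minima.** Symmetric families were constructed and analyzed in [1, 4, 5]. Huang, Loureiro and Sarao Mannelli [9] study block-symmetric families indexed by the number of wrongly oriented neurons, and report that some persist at $k=d+1$. Two general explanations of the observed symmetry have been offered. Arjevani [7] shows that critical points adjacent to a symmetric one generically inherit part of its symmetry, and Schneider [8] proposes a geometric explanation for the rarity of asymmetric critical points. To our knowledge, no non-degenerate minimum of (1) with trivial isotropy was known, nor any superexponential lower bound on the number of inequivalent minima.

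**Over-parameterization and neuron splitting.** Duplicating a neuron produces degenerate critical sets [12, 13]. For the loss (1), a suitable duplication turns a minimum into a saddle under a norm condition [10]. Zimmermann et al. [11] give a planar, non-orthogonal target for which duplication preserves a spurious minimum at every width. Minima obtained by duplication are degenerate and all represent the same function. In [1] the descent directions lie in the standard representation, and the generic bifurcation on one copy of that representation creates no new minima [6]. Our minima arise when about $d$ copies are present at once.

Fixed point spaces give no reduction at a point with trivial isotropy. Three devices replace them.

- A design determines a ten-dimensional subspace to which the gradient is almost tangent. Combinatorial regularity takes the place of a group, much as it does for synchrony subspaces of networks [16].
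- Completing the square in the moments of order at most two separates the loss into clusters of at most three neurons and a weak interaction. The Hessian is then controlled cluster by cluster.
- A random construction gives many designs with a prescribed automorphism group, in the spirit of the theorems of Frucht [17] and Mendelsohn [18].

**Organization of the paper.** Section 2 decomposes the loss, Section 3 attaches an approximate critical point to each design, Section 4 finds a non-degenerate minimum next to it, and Section 5 determines isotropy and counts. The longer proofs are given in full in the appendices.

## 2 Symmetry and the loss function

The group $S_k\times S_d$ acts on $M(k,d)$ by permuting rows and columns, and preserves $\mathcal L$. The *isotropy group* of $W$ is the subgroup fixing $W$. The diagonal subgroup is $\Delta S_d=\{(g,g):g\in S_d\subset S_k\}$. The loss is $C^2$ at matrices with no zero row [10]. A local minimum is *non-degenerate* if its Hessian is positive definite. Since $k\ge d$, it is spurious exactly when its loss is positive.

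**Conjecture** ([1, Section 2]). *The isotropy group of a non-degenerate spurious minimum of (1) is non-trivial and conjugate to a subgroup of $\Delta S_d$.*

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, and
$$c=\frac\pi2-1 .$$
Write each row as $w_i=\sigma_ia_iu_i$, with a sign $\sigma_i$, a *mass* $a_i>0$ and a unit *direction* $u_i$. In our matrices each $u_i$ is close to one basis vector $e_j$. We say that neuron $i$ lies at *site* $j$ and write $i\sim j$. Define

$$
\rho_j=\sum_{i\sim j}a_i\delta_{u_i}-\delta_{e_j},\qquad
\Gamma=\frac\pi2\Big(\sum_iw_i-\mathbf 1\Big),\qquad
m=\sum_ia_i-d,\qquad
T=\sum_ia_iu_iu_i^\top-I .
$$

For unit vectors with $u\cdot u'=t$, the arc-cosine formula [14] gives

$$
\frac\pi2\,\mathbb E\big[|u\cdot\mathbf x|\,|u'\cdot\mathbf x|\big]=\sqrt{1-t^2}+t\arcsin t=:1+\frac{t^2}2+K(t).
$$

The three terms come from the Hermite components of degree $0$, $2$ and at least $4$. The function $K$ is even and analytic near $0$, with $K(t)=t^4/24+O(t^6)$. Splitting $\varphi(z)=(z+|z|)/2$ into its odd and even parts, as in [15], we obtain

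$$
4\pi\mathcal L=|\Psi|^2+\sum_j\mathcal S_j+\mathcal I,\qquad \Psi=\Big(\sqrt{2/\pi}\,\Gamma,\ m,\ T/\sqrt2\Big),\tag{2}
$$

where

$$
\mathcal S_j=\iint K(u\cdot u')\,d\rho_j\,d\rho_j,\qquad
\mathcal I=\sum_{j\ne j'}\iint K(u\cdot u')\,d\rho_j\,d\rho_{j'} .
$$

For nearby unit vectors at angle $\theta$ and distance $D$,

$$
K(u\cdot u')=c\,u\cdot u'-\tfrac12+H(D),\qquad H(D)=\sin\theta-\theta\cos\theta-\frac{D^4}8=\frac{D^3}3+O(D^4).\tag{3}
$$

Here $H$ is analytic in $D$. Hence $w\mapsto H(|w|)$ has a Lipschitz Hessian near $0$, with a constant independent of the dimension.

## 3 Families indexed by designs: structure and basic properties

Let $n$ be a power of two and $L$ an integer with $n^2\le L\le2n^2$. Put

$$
p=n^4,\qquad N=L(p-1),\qquad d=p+N,\qquad k=p+3N,\qquad \varepsilon=\sqrt{p/N}.\tag{4}
$$

Thus $d\asymp n^6$ and $\varepsilon\asymp n^{-1}$. All asymptotic notation refers to $n\to\infty$ and is uniform in $L$ and in the design.

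Partition the sites into $P$ and $Z$, with $|P|=p$ and $|Z|=N$. Then $\mathbb R^d=E\oplus\mathfrak s_P\oplus\mathfrak s_Z$. The plane $E$ has orthonormal basis $\nu_1=\mathbf 1_Z/\sqrt N$, $\nu_2=\mathbf 1_P/\sqrt p$. The standard representations $\mathfrak s_P$ and $\mathfrak s_Z$ consist of the vectors with zero sum supported on $P$ and on $Z$. Let $\Pi$ and $\Pi_E$ be the orthogonal projections onto $\mathfrak s_P$ and $E$.

**Definition 1.** A *design* is a family $\mathcal D=(v_l)_{l\in Z}$ in $\mathfrak s_P$, with all entries on $P$ equal to $\pm p^{-1/2}$, such that

$$
\sum_lv_lv_l^\top=L\,\Pi,\qquad |v_l\cdot v_{l'}|\le\mu:=n^{-1/2}(\log n)^{-1/3}\quad(l\ne l').
$$

Two designs are *equivalent* if a permutation of $P$ maps the set $\{\pm v_l\}$ of one onto that of the other. The permutations of $P$ preserving $\{\pm v_l\}$ form the group $\operatorname{Aut}(\mathcal D)$.

Given a design, consider matrices with the following rows.

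| Type | Site | Sign | Mass | Direction |
|---|---|---|---|---|
| flipped | $j\in P$ | $-$ | $a$ | $u_j=\beta e_j+\phi$ |
| main | $l\in Z$ | $+$ | $a_0$ | $u_{l0}=\beta_0e_l+\phi_0$ |
| two twins | $l\in Z$ | $-$ | $r/2$ each | $u_{l\pm}=\beta_1e_l+\phi_1\pm\vartheta v_l$ |

Here $\phi,\phi_0,\phi_1\in E$, and $\beta,\beta_0,\beta_1>0$ normalize the directions. These matrices fill an open subset of a ten-dimensional linear subspace $\mathcal A\subset M(k,d)$. We use scaled parameters $B_1,B_2,\zeta\in E$ and $R>0$, defined by

$$
r=\varepsilon R,\qquad\phi_1=\frac\zeta{\sqrt N},\qquad b:=a_0\phi_0+r\phi_1=\frac{\varepsilon B_1}{\sqrt N},\qquad\phi=\frac{\varepsilon B_2}{\sqrt p}.
$$

The leading term of the loss on $\mathcal A$ is governed by a problem independent of $n$.

**Lemma 1.** *Let*
$$
Q=\sum_{s=1}^2(\nu_sB_s^\top+B_s\nu_s^\top)+R\zeta\zeta^\top,\qquad F=c|B_1|^2+c|B_2|^2+\tfrac12|Q|^2 .
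$$
*Subject to $R>0$ and $B_1=2\nu_2+2R(\nu_1+\zeta)$, the function $F$ has a unique minimizer. There $\zeta\ne0$, the matrix $Q=Q_*$ is positive definite on $E$, and the value $F_*$ is positive.*

**Remark 1.** With $R=0$ the minimum of $F/4\pi$ is $\frac12-\frac2{\pi^2}$. This agrees with the leading loss coefficient of the type II minima of [1, 4], which have one flipped neuron and no twins.

**Theorem 2.** *For large $n$ and every design there is a matrix $W^0\in\mathcal A$ of the above form with the following properties.*

*(a) The parameters $(B_1,B_2,R,\zeta)$ tend to the minimizer of Lemma 1, $\vartheta\asymp n^{-4}$, and $4\pi\mathcal L(W^0)=(F_*+o(1))\varepsilon^2$.*

*(b) With $\omega=\varepsilon\,\nu_2^\top Q_*\nu_2/(cp)\asymp n^{-5}$,*
$$
\beta=1+(1+o(1))\,\omega,\qquad a=1-\Big(\frac12+\frac1c+o(1)\Big)\omega .
$$

*(c) The gradient of $\mathcal L$ at $W^0$ with respect to all the masses has norm $o(n^{-23})$. Its tangential gradient with respect to all the directions has norm $o(n^{-20})$.*

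The proofs are in Appendix A. Since $2<\frac12+\frac1c<4$, part (b) gives

$$
a\beta^2<1<a\beta^4,\qquad\text{with both gaps of order }n^{-5}.\tag{5}
$$

These inequalities drive the construction. The first makes $\mathfrak s_P$ the preferred space for separating twins. The second makes sign vectors the preferred directions within it.

## 4 The Hessian

Let $\Psi^0,\Gamma^0,m^0,T^0$ denote the values at $W^0$. Completing the square in (2) gives the exact identity

$$
4\pi\mathcal L=|\Psi-\Psi^0|^2+\sum_j\Phi_j+\mathcal I+\text{const},\tag{6}
$$

where
$$
\Phi_j=\mathcal S_j+\sum_{i\sim j}a_i\big(2\sigma_i\Gamma^0\cdot u_i+2m^0+u_i^\top T^0u_i\big).
$$
Each $\Phi_j$ involves only the neurons at site $j$. We have $\Gamma^0\in E$, and $\mathfrak s_P$ lies in an eigenspace of $T^0$ by Definition 1. So for $l\in Z$, the function $\Phi_l$ is invariant under rotations of $\mathfrak s_P$. We choose coordinates $\xi=(\eta,\gamma)$ that isolate these rotations.

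Write $u_i=z_i+\sqrt{1-z_i\cdot z_i}\;e_j$ with $z_i\perp e_j$, for $i\sim j$. The variable $\eta=(\hat a_i,\hat z_i)_i$ ranges over increments of $(a_i,z_i)$ such that

$$
\Pi(\hat z_{l+}-\hat z_{l-})\in\mathbb Rv_l\qquad(l\in Z).\tag{7}
$$

The variable $\gamma=(\gamma_l)_{l\in Z}$ has $\gamma_l\in\mathfrak s_P\cap v_l^\perp$. The matrix with coordinates $\xi$ is obtained from $W^0$ by adding $\eta$ and then rotating the three directions at each site $l\in Z$ by
$$\mathcal R_l=\exp(\gamma_lv_l^\top-v_l\gamma_l^\top).$$
The variables have very different stiffness, which we record in the norm

$$
\|\xi\|^2=\sum_{i\ \text{flipped}}\big(|\hat a_i|^2+|\hat z_i|^2\big)+\sum_{i\ \text{main or twin}}\big(n^{-12}|\hat a_i|^2+n^{-6}|\hat z_i|^2\big)+n^{-26}|\gamma|^2 .
$$

On the ball $\|\xi\|\le n^{-17}$ we have

$$
|\hat a|\le n^{-11},\qquad|\hat z|\le n^{-14},\qquad|\gamma|\le n^{-4}.\tag{8}
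$$

There $\xi$ is a smooth chart of $M(k,d)$, because $\gamma_l$ is recovered from the direction of $\Pi(u_{l+}-u_{l-})$.

**Lemma 2.** *On the ball $\|\xi\|\le n^{-17}$, the function $\sum_j\Phi_j$ does not depend on $\gamma$, and its second derivative in a direction $\dot\eta$ is $\gtrsim\|\dot\eta\|^2$. Moreover $|D^2\Psi(\dot\xi,\dot\xi)|=O(n^{17})\|\dot\xi\|^2$.*

**Lemma 3.** *The interaction $\mathcal I$ extends holomorphically to the complex ball $\|\xi\|\le n^{-17}$. Uniformly on that ball,*
$$
\mathcal I(\eta,\gamma)=\mathcal I(0)+\partial_\eta\mathcal I(0)\,\eta+\Lambda\sum_l\gamma_l\cdot\gamma_l+o(n^{-34}),\qquad\Lambda=\frac{r(a\beta^4-1)\vartheta^4}{3p}\asymp n^{-26}.
$$

Both lemmas are proved in Appendix B.

**Theorem 3.** *For large $n$ and every design $\mathcal D$, the loss has a unique minimizer $W(\mathcal D)$ on $\mathcal B=\{\|\xi\|\le n^{-17}/2\}$. It is a non-degenerate spurious minimum of $\mathcal L$ on $M(k,d)$, and $4\pi\mathcal L(W(\mathcal D))=(F_*+o(1))\varepsilon^2$.*

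*Proof.* Put $J=\sum_j\Phi_j+\mathcal I$. Apply Cauchy's estimates on complex lines to the error term in Lemma 3. They show that the Hessian of $\mathcal I$ on $\mathcal B$ is $2\Lambda|\dot\gamma|^2+o(1)\|\dot\xi\|^2$, and that $\partial_\gamma\mathcal I(0)$ has dual norm $o(n^{-17})$. With Lemma 2,
$$D^2J(\dot\xi,\dot\xi)\gtrsim\|\dot\xi\|^2\quad\text{on }\mathcal B .$$
By (6), $J$ and $4\pi\mathcal L$ have the same derivative at $0$. Theorem 2(c) bounds its $\eta$-part, so $DJ(0)$ has dual norm $o(n^{-17})$.

Let $\xi_*$ minimize $\mathcal L$ on $\mathcal B$, and let $\Psi_*=\Psi(\xi_*)$. Comparison with $\xi=0$ gives
$$
0\ge4\pi\big(\mathcal L(\xi_*)-\mathcal L(0)\big)\ge|\Psi_*-\Psi^0|^2+C^{-1}\|\xi_*\|^2-o(n^{-17})\|\xi_*\| .
$$
Hence $\|\xi_*\|$ and $|\Psi_*-\Psi^0|$ are $o(n^{-17})$. In particular $\xi_*$ is an interior critical point, and its loss differs from that of $W^0$ by $o(n^{-34})$.

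Complete the square once more:
$$
4\pi\mathcal L=|\Psi-\Psi_*|^2+\big[J+2\langle\Psi_*-\Psi^0,\Psi\rangle\big]+\text{const}.
$$
The term added to $J$ has Hessian $o(n^{-17})\cdot O(n^{17})=o(1)$. So the bracket is strongly convex on $\mathcal B$, and $\xi_*$ is its critical point. The first term is non-negative and vanishes at $\xi_*$. This proves uniqueness and non-degeneracy. ∎

## 5 Over-parameterization and isotropy

### 5.1 The isotropy group of $W(\mathcal D)$

**Lemma 4.** *Let $n$ be large. If $W(\mathcal D)$ and $W(\mathcal D')$ lie on the same $S_k\times S_d$-orbit, the designs are equivalent. The isotropy group of $W(\mathcal D)$ is isomorphic to $\operatorname{Aut}(\mathcal D)$. None of its non-identity elements is conjugate to an element of $\Delta S_d$.*

*Proof.* The type and site of a row can be read from its norm and from its entry of largest modulus. Suppose a group element with column permutation $\kappa$ maps $W(\mathcal D)$ to $W(\mathcal D')$. Then $\kappa$ preserves $P$ and $Z$, and the twins at $l$ go to the twins at $\kappa(l)$.

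By (8), $u_{l+}-u_{l-}=2\vartheta v_l+O(n^{-8})$. The entries of $\vartheta v_l$ on $P$ have modulus $\asymp n^{-6}$, so this difference has the sign pattern of $v_l$ on $P$. Therefore $\kappa v_l=\pm v'_{\kappa(l)}$, and the designs are equivalent.

For $\mathcal D'=\mathcal D$, restriction to $P$ is a homomorphism from the isotropy group to $\operatorname{Aut}(\mathcal D)$. It is injective, since the $v_l$ are distinct up to sign and the rows of $W(\mathcal D)$ are distinct.

Conversely, extend $\kappa\in\operatorname{Aut}(\mathcal D)$ to $Z$ by $\kappa v_l=\pm v_{\kappa(l)}$. Permute the rows accordingly, exchanging twins where the sign is negative. This element fixes $W^0$ and acts on $\xi$ by a linear isometry. It therefore fixes the unique minimizer on $\mathcal B$.

Finally, a conjugate of an element of $\Delta S_d$ moves equally many rows and columns. An element of our isotropy group moves one flipped or main row for each column that it moves. If it is not the identity, it also moves a twin, because the $v_l$ span $\mathfrak s_P$. ∎

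### 5.2 Minima of prescribed isotropy

**Lemma 5.** *For every finite group $G$ there is $c_G>0$ with the following property. If $n$ is large and $2|G|$ divides $L$, there are at least $\exp(c_Gn^9/\log^2n)$ inequivalent designs with $\operatorname{Aut}(\mathcal D)\cong G$.*

The proof is in Appendix C.

**Theorem 4.** *There is an infinite sequence of pairs $(d,k)$, with $d<k<3d$, for which the following holds. For every finite group $G$ there is $c'_G>0$ such that, for all but finitely many of the pairs, the loss (1) has at least*
$$
\exp\big(c'_G\,d^{3/2}/\log^2d\big)
$$
*distinct $S_k\times S_d$-orbits of non-degenerate spurious minima with isotropy group isomorphic to $G$. Their losses are $\Theta(d^{-1/3})$ and agree up to a factor $1+o(1)$. If $G$ is non-trivial, their isotropy groups are not conjugate to subgroups of $\Delta S_d$.*

*Proof.* For each power of two $n$, let $t!$ be the largest factorial not exceeding $n^2$. Let $L$ be the least multiple of $t!$ with $L\ge n^2$, and define $(d,k)$ by (4). Then $2|G|$ divides $L$ for all large $n$. Apply Theorem 3 and Lemmas 4 and 5, using $d\asymp n^6$. ∎

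The trivial group refutes the first assertion of the conjecture, and any other group refutes the second.

## Concluding Comments

The target in (1) has full permutation symmetry, yet this places no restriction on which abstract groups occur at spurious minima once the width is about $3d$. Each minimum $W(\mathcal D)$ lies within $O(d^{-1/3})$ of a matrix fixed by a copy of $S_p\times S_N$, obtained by setting $\vartheta=0$. The symmetric description is thus accurate at leading order. It does not detect that the separation of duplicated neurons can end in superexponentially many different minima.

The theorem has limits. It holds along a sparse sequence of large dimensions, and it does not address the conjecture when $k-d$ is bounded. The curvature and the basins that we certify are polynomially small in $d$, and we make no claim that training from a random initialization reaches these minima. The least number of additional neurons that permits an asymmetric non-degenerate minimum remains to be determined.

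## A Supplementary material for Section 3

### A.1 Proof of Lemma 1

We first find a feasible point satisfying

$$
cB_2=-Q\nu_2,\qquad cB_1=-Q(\nu_1+\zeta/2),\qquad B_1\cdot\zeta=0.\tag{9}
$$

In the basis $\nu_1,\nu_2$, take
$$
\zeta=-(x,y),\qquad s=\frac{2(x-1)}y,\qquad R=\frac2{sx+2y},\qquad B_1=Rs\,(-y,x),
$$
with $1<x<2$ and $y>0$. The constraint and the third equation hold. Solving the first equation for $B_2$ gives
$$
Q_{11}=R(2-x)^2,\qquad Q_{12}=\frac{RA}y,\qquad Q_{22}=\frac{cRy^2}{c+2},\qquad\text{where } A=\frac{cx\,(y^2+2x-2)}{c+1}.
$$
The second equation of (9) becomes the pair
$$
A=(2-x)^3-4c(x-1),\qquad\frac{c\,y^4}{c+2}=(2-x)A+4cx(x-1).
$$

The first of these defines $y^2$ as a continuous function of $x\in[1,2]$. It equals $(c+1)/c$ at $x=1$ and is negative at $x=2$. Let $x_1$ be its first zero. In the second equation, the left side minus the right side is $\frac{(c+1)^2}{c(c+2)}-1>0$ at $x=1$, and is negative at $x_1$. So there is a solution with $x\in(1,x_1)$ and $y>0$.

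Put $f=\nu_1+\zeta/2$. By (9), $f^\top Q\zeta=0$ and $f^\top Qf=2cR(x-1)>0$. Since $\nu_1=f-\zeta/2$ and $y\nu_2=-xf-(1-x/2)\zeta$,
$$
0<yQ_{12}=-x\,f^\top Qf+\tfrac14(2-x)\,\zeta^\top Q\zeta .
$$
Hence $\zeta^\top Q\zeta>0$, and $Q$ is positive definite.

For any other feasible point, marked by primes, expand the squares and use (9) and the constraint. The result is
$$
F'-F=c|B_1'-B_1|^2+c|B_2'-B_2|^2+\tfrac12|Q'-Q|^2+R'(\zeta'-\zeta)^\top Q(\zeta'-\zeta).
$$
This is positive unless the two points coincide. ∎

### A.2 Preliminary estimates

Fix a large constant $C_1$. Let $\mathcal C\subset\mathcal A$ be the compact set on which $(B_1,B_2,R,\zeta)$ lies in a small fixed ball about the minimizer of Lemma 1, and
$$
|m|\le\varepsilon,\qquad|a-1|\le C_1n^{-5},\qquad C_1^{-1}\le n^4\vartheta\le C_1 .
$$
These ten quantities are coordinates, since $m=p(a-1)+N(a_0+r-1)$. Put $m_j=\int d\rho_j$ and $b_j=\int u\,d\rho_j$. The following estimates hold on $\mathcal C$.

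**Sizes.** We have $|\phi|=O(n^{-3})$, $|\phi_1|\asymp n^{-3}$ and $|\phi_0|,|b|=O(n^{-4})$. Normalization gives
$$
\beta=1-\frac{\varepsilon B_2\cdot\nu_2}p+O(n^{-6}),\qquad\beta_0=1+O(n^{-7}),\qquad\beta_1=1+O(n^{-6}).
$$
Hence $m_l=O(n^{-7})$ and $b_l=b+O(n^{-7})e_l$ for $l\in Z$.

**Interaction.** Directions at different sites, target directions included, have inner products $O(n^{-5})$. If both sites are in $Z$, the bound is $O(n^{-6})$. The matrix whose rows are all the directions has operator norm $O(1)$. As $K$ vanishes to order four and $k\asymp n^6$,

$$
\mathcal I=O(n^{-8}),\qquad\partial_{a_i}\mathcal I=O(n^{-14}),\qquad a_i^{-1}\nabla_{u_i}\mathcal I=O(n^{-12}).\tag{10}
$$

**Moments.** By the design identity, $T$ preserves $E,\mathfrak s_P,\mathfrak s_Z$ and acts on the last two by scalars:

$$
\begin{gathered}
T|_E=\varepsilon Q+O(n^{-2}),\qquad t_Z=a_0\beta_0^2+r\beta_1^2-1=O(n^{-7}),\\
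t_P=a\beta^2-1+r\vartheta^2L=a\beta^2-1+O(n^{-7}).
\end{gathered}\tag{11}
$$

Summing the rows gives $\Gamma\in E$ and

$$
\Gamma=\frac\pi2\sqrt p\,\big(B_1-2\nu_2-2R(\nu_1+\zeta)+O(n^{-1})\big).\tag{12}
$$

**Potentials.** For $i\sim j$ and $u\in\mathbb R^d$ near $e_j$, define
$$
h_j(u)=\int H(|u-u'|)\,d\rho_j(u'),\qquad
U_i(u)=\sigma_i\Gamma\cdot u+m+\tfrac12u^\top Tu+c\,b_j\cdot u-\tfrac12m_j+h_j(u).
$$
By (2) and (3), the derivative of $4\pi\mathcal L-\mathcal I$ in $a_i$ is $2U_i(u_i)$. Its gradient in $u_i$ is the tangential part of $2a_i\nabla U_i(u_i)$.

For $l\in Z$, all atoms of $\rho_l$ are within $O(n^{-3})$ of each other. The measure is $\delta_{u_{l0}}-\delta_{e_l}$ plus atoms of total variation $O(n^{-1})$, and $|u_{l0}-e_l|=O(n^{-4})$. So at each of the three neurons,

$$
h_l=O(n^{-10}),\qquad\nabla h_l=O(n^{-7}),\qquad\|\nabla^2h_l\|_{\rm op}=O(n^{-4}).\tag{13}
$$

Similarly, $\mathcal S_l=c|b|^2+O(n^{-10})$ for $l\in Z$, and $\mathcal S_j=c|\phi|^2+O(n^{-9})$ for $j\in P$. Altogether,

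$$
4\pi\mathcal L=\varepsilon^2F+\tfrac2\pi|\Gamma|^2+m^2+O(n^{-3}).\tag{14}
$$

### A.3 Proof of Theorem 2

Let $W^0$ minimize $\mathcal L$ on $\mathcal C$. We show in turn that each coordinate is interior.

**1. The leading parameters.** Take $B_2,R,\zeta$ optimal and $m=0$. By (12) and Brouwer's theorem, $\Gamma=0$ for some $B_1$ within $O(n^{-1})$ of its optimal value. So $4\pi\mathcal L(W^0)\le\varepsilon^2F_*+O(n^{-3})$.

By (14), at $W^0$ we then have $F\le F_*+o(1)$ and $\Gamma=O(\varepsilon)$. The constraint of Lemma 1 thus holds up to $o(1)$. Compactness and uniqueness show that $(B_1,B_2,R,\zeta)$ tends to the minimizer. Now (14) gives the stated loss and $m=o(\varepsilon)$. These coordinates are interior, so the partial derivatives in $\phi,\phi_0,\phi_1,a_0,r$ vanish. The formula for $\beta$ follows from $cB_2=-Q\nu_2$ at the minimizer.

**2. Consequences at a site $l\in Z$.** Let $\tau_i=\Pi_Eu_i=O(n^{-3})$. Write $\tau_0$ for the main neuron and $\tau_1$ for either twin. By (11) and (13),
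$$
\nabla U_i(u_i)=f_i+O(n^{-7}),\qquad f_i=\sigma_i\Gamma+T\tau_i+cb\in E .
$$
A change of $\phi_0$ or $\phi_1$ by a unit vector $f\in E$ moves $u_i$ with velocity $f+O(n^{-3})e_l$. The vanishing of these derivatives and (10) give $f_i=O(n^{-7})$. Hence

$$
\nabla U_i(u_i)=O(n^{-7}),\qquad\Gamma=O(n^{-4}),\qquad T(\tau_1-\tau_0)=2\Gamma+O(n^{-7}).\tag{15}
$$

The derivatives in $a_0$ and $r$ give $U_i(u_i)=O(n^{-14})$. On the other hand,
$$
U_i(u_i)=\sigma_i\Gamma\cdot\tau_i+\tfrac12\tau_i^\top T\tau_i+c\,b\cdot\tau_i+m'+O(n^{-10}),
$$
where $m'=m+O(n^{-7})$ is the same for the three neurons. So $m=O(n^{-7})$. Subtract the equation of the main neuron from that of a twin. The terms in $\Gamma$ and $T$ cancel up to $O(n^{-10})$ by (15), leaving

$$
b\cdot(\tau_1-\tau_0)=O(n^{-10}).\tag{16}
$$

**3. The mass $a$.** For a flipped neuron, $\Pi_Eu_j=p^{-1/2}(\nu_2+O(\varepsilon))$. So $\Gamma\cdot u_j=O(n^{-6})$ and $u_j^\top Tu_j=t_P+c\omega+o(n^{-5})$. Also $t_P=a-1+2\omega+o(n^{-5})$ and $b_j\cdot u_j=a-1+O(n^{-6})$. Therefore
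$$
U_j(u_j)=c(a-1)+(1+c/2)\,\omega+o(n^{-5}).
$$
By (10), the derivative of $4\pi\mathcal L$ in $a$ is $2p$ times an expression of this form. For large $C_1$, its sign at either endpoint contradicts minimality. So $a$ is interior and the derivative vanishes. This proves (b) and gives $-t_P\asymp n^{-5}$.

**4. The separation $\vartheta$.** Put $D_0=|u_{l+}-u_{l0}|$ and $D_e=|u_{l+}-e_l|$. Both equal $(1+O(n^{-1}))|\phi_1|$. At distances $D=O(n^{-3})$ we have $H'(D)/D=D+O(n^{-6})$. Since $\partial_\vartheta u_{l\pm}=\pm v_l+O(\vartheta)e_l$, equations (10) and (15) give
$$
\partial_\vartheta(4\pi\mathcal L)=2Nr\vartheta\,\big(t_P+a_0D_0-D_e+2r\vartheta+O(n^{-6})\big).
$$
The definitions of $b_l$ and $m_l$ give
$$
u_{l+}-e_l=a_0(u_{l+}-u_{l0})+q,\qquad q=b_l+r\vartheta v_l-m_lu_{l+}.
$$
Here $|q|^2=|b|^2+O(n^{-9})$, and $q\cdot(u_{l+}-u_{l0})=O(n^{-9})$ by (16). Thus

$$
D_e-a_0D_0=\frac{|b|^2}{2|\phi_1|}+O(n^{-6})=O(n^{-5}).\tag{17}
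$$

For large $n$, the quantity $-t_P+D_e-a_0D_0$ therefore lies between two positive multiples of $n^{-5}$ that do not depend on $C_1$. As $r\asymp n^{-1}$, the sign of the derivative again excludes both endpoints when $C_1$ is large. So $W^0$ is a critical point of $\mathcal L|_{\mathcal A}$, part (a) holds, and

$$
t_P+a_0D_0-D_e+2r\vartheta=O(n^{-6}).\tag{18}
$$

**5. The full gradient.** Call a contribution to the gradient *regular* if its mass derivatives depend only on the type of the neuron, and its direction gradients are the rows of a matrix in $\mathcal A$. The tangential part of a regular contribution is tangent to our ten-parameter family. The full gradient is orthogonal to that family, separately in the masses and in the directions. Each of its two parts is therefore bounded in norm by the corresponding non-regular remainder.

The contributions of the $U_i$ are regular. So are the terms of $\mathcal I$ whose inner products do not involve the $v_l$.

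Next consider a twin $u_{ls}$, $s=\pm1$, and a flipped or target direction at $j\in P$. Their inner product takes two values, so any function of it is affine in $s(v_l)_j$. These terms are regular after summation over $j$, or over $l$ and $s$, because
$$
\sum_j(v_l)_j=0,\qquad\sum_j(v_l)_je_j=v_l,\qquad\sum_l(v_l)_jv_l=L\,\Pi e_j .
$$

There remain twins at different sites. Their inner products are $\upsilon+ss'\chi_{ll'}$, where $\upsilon=O(n^{-6})$ is constant and $\chi_{ll'}=\vartheta^2v_l\cdot v_{l'}$. The design identity gives
$$
\sum_{l'\ne l}\chi_{ll'}^2=\vartheta^4(L-1),\qquad\sum_{l'\ne l}\chi_{ll'}v_{l'}=\vartheta^2(L-1)v_l .
$$
Let $\chi^{\circ t}$ be the off-diagonal matrix $(\chi_{ll'}^t)$. As $|\chi_{ll'}|=O(\mu n^{-8})$,

$$
|\chi^{\circ2}|=O(\mu n^{-12}),\qquad|\chi^{\circ3}|=O(\mu^2n^{-20}),\qquad|\chi^{\circ4}|=O(n^{-28}).\tag{19}
$$

Put $\bar u_l=\beta_1e_l+\phi_1$. The contribution to the gradient in $u_{ls}$ is
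$$
r^2\sum_{l'\ne l}\Big[\big(K'(\upsilon)+O(n^{-6}\chi_{ll'}^2)\big)\bar u_{l'}+s\big(K''(\upsilon)\chi_{ll'}+O(|\chi_{ll'}|^3)\big)\vartheta v_{l'}\Big].
$$
The contribution to the mass derivative is
$$
2r\sum_{l'\ne l}\big[K(\upsilon)+\tfrac12K''(\upsilon)\chi_{ll'}^2+O(\chi_{ll'}^4)\big].
$$
The explicit terms are regular. By (19) and the operator norm bound, the two remainders have total norms $O(\mu n^{-20})$ and $O(r\sqrt N\,n^{-28})=O(n^{-26})$. This proves (c). ∎

## B Supplementary material for Section 4

### B.1 A separation estimate

For a variation $(\dot a_i,\dot u_i)$ of the neurons at one site, put
$$
f(\mathbf x)=\sum_i\big(\dot a_i|u_i\cdot\mathbf x|+a_i\operatorname{sgn}(u_i\cdot\mathbf x)\,\dot u_i\cdot\mathbf x\big),\qquad
\mathcal G=\frac\pi2\min_{\deg q\le2}\mathbb E(f-q)^2 ,
$$
where $q$ ranges over polynomials. By the Hermite description of $K$, this is the Gauss–Newton part of half the second derivative of $\mathcal S_j$.

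**Lemma 6.** *Let $s_i\le1$ be the distance from $u_i$ to the nearest other neuron direction at its site, with $s_i=1$ if there is none. Then*
$$
\mathcal G\gtrsim\sum_i\big(s_i^3\dot a_i^2+s_ia_i^2|\dot u_i|^2\big).
$$

*Proof.* Fix $i$ and write $\mathbf x=\mathbf x'+tu_i$ with $\mathbf x'\perp u_i$. For each of the at most two other neurons, $u_{i'}\cdot\mathbf x'$ is a centered Gaussian with standard deviation at least $s_i/2$. So on an event $\Omega$ of probability at least $1/2$, all these variables exceed $s_i/10$ in modulus.

For $\mathbf x'\in\Omega$ and $|t|\le s_i/10$, the other neurons do not change sign. Hence
$$
f-q=\dot a_i|t|+a_i(\dot u_i\cdot\mathbf x')\operatorname{sgn}t+(\text{a polynomial in }t\text{ of degree at most }2).
$$
The functions $|t|,\operatorname{sgn}t,1,t,t^2$ are linearly independent on $[-1,1]$. After rescaling, the Gaussian integral of $(f-q)^2$ over $|t|\le s_i/10$ is therefore $\gtrsim s_i^3\dot a_i^2+s_ia_i^2(\dot u_i\cdot\mathbf x')^2$. Since $\mathbb P(\Omega)\ge1/2$, we have $\mathbb E[(\dot u_i\cdot\mathbf x')^2\mathbf 1_\Omega]\gtrsim|\dot u_i|^2$. Average over the at most three values of $i$. ∎

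### B.2 Proof of Lemma 2

Independence of $\gamma$ was noted in Section 4. We first bound the Hessian at $W^0$. Along a line in the coordinates $(a_i,z_i)$,

$$
\tfrac12\ddot\Phi_j=\mathcal G+\sum_{i\sim j}\big(a_i\,\dot u_i^\top\nabla^2U_i\,\dot u_i+a_i\nabla U_i\cdot\ddot u_i+2\dot a_i\nabla U_i\cdot\dot u_i\big).\tag{20}
$$

The curvature of $U_i$ plays the role of the splitting matrix of [12]. By Theorem 2(c) and (10), the tangential part of $\nabla U_i$ is $O(n^{-12})$. So the terms containing it contribute $O(n^{-3})\|\dot\eta\|^2$ in total.

At a flipped site, $\nabla U_i$ and $\nabla^2U_i$ are $o(1)$, and Lemma 6 gives the required bound.

Fix $l\in Z$. By (15), $\nabla U_i\cdot\ddot u_i=O(n^{-7})|\dot z_i|^2$. The orthogonal groups of $\mathfrak s_P\cap v_l^\perp$ and $\mathfrak s_Z\cap e_l^\perp$ preserve $\Phi_l$ and fix the three neurons. So the Hessian splits into one *transverse* block for each vector $e$ of an orthonormal basis of these spaces, and one *longitudinal* block.

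**Transverse blocks.** Let $\dot z_i=\alpha_ie$, and let $t\in\{t_P,t_Z\}$ be the eigenvalue of $T$ on $e$. By (3), the form (20) equals
$$
c\Big(\sum_ia_i\alpha_i\Big)^2+\sum_{i<i'}a_ia_{i'}|u_i-u_{i'}|(\alpha_i-\alpha_{i'})^2+\sum_ia_i\big(t-|u_i-e_l|\big)\alpha_i^2+O(n^{-6})\sum_ia_i\alpha_i^2 .
$$
Reflection in $v_l^\perp$, followed by exchange of the twins, is a further symmetry. It separates an odd part from an even part.

On the odd vector $\alpha_0=0$, $\alpha_\pm=\pm1$, equation (18) gives the value
$$
r\big(2r\vartheta+a_0D_0-D_e+t+O(n^{-6})\big)=r\big(t-t_P+O(n^{-6})\big).
$$
For $e\in\mathfrak s_Z$ this is positive and of order $n^{-6}$, by (5) and (11). For $e\in\mathfrak s_P$ the odd vector is excluded by (7).

On the even part, put $\alpha_\pm=\alpha$ and $\lambda=a_0\alpha_0+r\alpha$. The coefficient of $\lambda^2$ is $c+o(1)$, and that of $\lambda\alpha$ is $O(n^{-4})$. By (17), the coefficient of $\alpha^2$ is
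$$
r\Big(\frac{D_0}{a_0}-D_e\Big)+O(n^{-6})=rD_0\Big(\frac1{a_0}-a_0\Big)+O(n^{-6})=(2+o(1))\,r^2D_0\asymp n^{-5}.
$$
So the even part is $\gtrsim\lambda^2+n^{-5}\alpha^2\gtrsim n^{-5}|\dot z|^2$.

**Longitudinal block.** Here the masses vary, and $\dot z_i=\dot z_i'+\alpha_iv_l$ with $\dot z_i'\in(E+\mathbb Re_l)\cap e_l^\perp$. We have $\nabla^2U_i=T+\nabla^2h_l$, $\dot u_i=\dot z_i+O(n^{-3}|\dot z_i|)e_l$ and $|Te_l|=O(n^{-4})$. Replacing $\dot u_i$ by $\dot z_i$ in $\dot u_i^\top\nabla^2U_i\dot u_i$ thus costs $O(n^{-7})|\dot z_i|^2$.

Since $Q_*$ is positive definite, (11) and (13) give $\dot z_i'^\top\nabla^2U_i\dot z_i'\gtrsim n^{-1}|\dot z_i'|^2$. The mixed term is $O(n^{-4})|\dot z_i'||\alpha_i|$, and is absorbed at a cost $O(n^{-7})\alpha_i^2$.

For the main neuron, $v_l^\top\nabla^2U_iv_l=O(n^{-4})$. For a twin, (3) and (18) give
$$
v_l^\top\nabla^2U_iv_l=t_P+a_0D_0-D_e+2r\vartheta+\vartheta^2\Big(\frac{a_0}{D_0}-\frac1{D_e}\Big)+O(n^{-6})=O(n^{-6}).
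$$
After multiplication by the masses, the first two terms of the sum in (20) are at least
$$
-O(n^{-4})|\dot z_{l0}|^2-O(n^{-7})\big(|\dot z_{l+}|^2+|\dot z_{l-}|^2\big).
$$
The separations in Lemma 6 are $\asymp n^{-3}$ for the main neuron and $\asymp n^{-4}$ for the twins. Therefore
$$
\mathcal G\gtrsim n^{-12}|\dot a|^2+n^{-3}|\dot z_{l0}|^2+n^{-6}\big(|\dot z_{l+}|^2+|\dot z_{l-}|^2\big),
$$
which dominates the negative terms. This proves the bound at $W^0$.

**Extension to the ball.** The Hessian of $\Phi_j$ in $(a,z)$ is Lipschitz with constant $O(1)$, and its mass–mass block depends only on $z$. By (8), that block changes by $O(n^{-14})$ on the ball, and the other blocks by $O(n^{-11})$. These changes are $o(1)$ in the norm $\|\cdot\|$.

**The bound on $D^2\Psi$.** Site $l\in Z$ contributes $\mathcal R_lA_l\mathcal R_l^\top$ to $T$ and $\frac\pi2\mathcal R_lg_l$ to $\Gamma$. Here $A_l=\sum a_iu_iu_i^\top$ and $g_l=\sum\sigma_ia_iu_i$ are computed before the rotation. Only $\Pi A_l$, its transpose, and $\Pi g_l$ are affected by $\gamma_l$. At the center, $\Pi A_l=r\vartheta^2v_lv_l^\top$ and $\Pi g_l=0$. By (8), both are $O(n^{-9})$ on the ball. The second derivative of the contribution of a site is thus
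$$
O\big(n^{-9}|\dot\gamma_l|^2+(|\dot z|+n^{-4}|\dot a|)|\dot\gamma_l|+|\dot a||\dot z|+|\dot z|^2\big),
$$
where $\dot a,\dot z$ refer to that site, and the $\gamma$-terms are absent at flipped sites. Summing over sites gives $O(n^{17})\|\dot\xi\|^2$. ∎

### B.3 Proof of Lemma 3

Dot products are extended bilinearly and norms are Hermitian. Regard $\mathcal I$ as a function of unconstrained complex variables $(a_i,u_i)$ within total distance $n^{-7}$ of those of $W^0$. It is holomorphic on this convex set, and the interaction estimates of A.2 still hold there. By (8), the set contains the image of the complex ball.

**1. A bound on second derivatives.** Put
$$[\dot a,\dot u]^2=n^{-5}|\dot a|^2+\sum_i|a_i||\dot u_i|^2.$$
Between sites, $K$, $K'$ and $K''$ are $O(n^{-20})$, $O(n^{-15})$ and $O(n^{-10})$. Cauchy–Schwarz and the operator norm bound give the following estimates for $D^2\mathcal I$.

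- The mass–mass block is $O(kn^{-20})=O(n^{-14})$.
- The mass–direction block is $O(\sqrt k\,n^{-15})=O(n^{-12})$.
- The direction–direction block is $O(kn^{-15}+n^{-10})=O(n^{-9})$, in the norm weighted by the masses.

As $|a_i|\gtrsim n^{-1}$, the bilinear form $D^2\mathcal I$ has norm $O(n^{-9})$ with respect to $[\cdot]$.

At fixed $\gamma$, the displacement caused by $\eta$ has $[\cdot]^2=O(n^{-27})$. By (10), the nonlinearity of $z_i\mapsto u_i$ contributes $O(n^{-12}|\hat z|^2)$. Therefore

$$
\mathcal I(\eta,\gamma)=\mathcal I(0,\gamma)+\partial_\eta\mathcal I(0,\gamma)\,\eta+O(n^{-36}).\tag{21}
$$

At $\eta=0$, the only effect of $\gamma$ is to replace $x_l=\vartheta v_l$ by $x_l'=\mathcal R_lx_l$ in the twins. The matrix with rows $x_l$ has operator norm $\vartheta\sqrt L=O(n^{-3})$. With $\chi'_{ll'}=x_l'\cdot x_{l'}'$, we get

$$
|x'-x|=O(n^{-8}),\qquad|\chi'-\chi|=O(n^{-11}).\tag{22}
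$$

All entries of $x'$ are $O(n^{-6})$.

**2. The linear term.** We claim that $(\partial_\eta\mathcal I(0,\gamma)-\partial_\eta\mathcal I(0,0))\eta=o(n^{-34})$.

The displacement caused by $\gamma$ has $[\cdot]=O(n^{-17/2})$. The flipped components of $\eta$ have $[\cdot]=O(n^{-17})$. By Step 1, they contribute $O(n^{-69/2})$.

For the other neurons, (8) reduces the claim to two bounds in total Euclidean norm. The derivatives $\partial_{a_i}\mathcal I$ must change by $o(n^{-23})$, and the vectors $\mathcal R_l^{-1}\nabla_{u_i}\mathcal I$ by $o(n^{-20})$. For a main neuron they do not change, since its gradient is independent of $\gamma$ and orthogonal to $\mathfrak s_P$. The same holds for the action on a twin of the main neurons and of the targets in $Z$. Two contributions remain.

*Action of the other twins.* Here $K'=O(n^{-18})$ and $K''=O(n^{-12})$. By (22), the mass derivatives change by $O(r\sqrt N\,n^{-18}n^{-11})=O(n^{-27})$. The gradients change by
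$$
O\big(r^2(n^{-12}n^{-11}+Nn^{-18}n^{-8})\big)=O(n^{-22}).
$$
The $\mathfrak s_P$-component of each gradient is $O(r^2\sqrt N\,n^{-18}n^{-3})=O(n^{-20})$. So applying the $\mathcal R_l^{-1}$ adds $O(n^{-24})$.

*Action of the sites in $P$.* For $\bar u\perp\mathfrak s_P$ and $w\in\mathfrak s_P$, the potential of these sites at $\bar u+w$ is $\sum_{j\in P}\psi(\bar u,w_j)$, where
$$
\psi(\bar u,t)=aK(\bar u\cdot f+\beta t)-K(\bar u\cdot f_0+t),\qquad f=\Pi_Eu_j,\quad f_0=\Pi_Ee_j .
$$
We have $|f|,|f_0|=O(n^{-2})$, $\bar u_l\cdot f_0=O(n^{-5})$ and $\bar u_l\cdot(f-f_0)=O(n^{-6})$. So at $\bar u=\bar u_l$ and $t=O(n^{-6})$,
$$
\partial_t^3\psi=O(n^{-6}),\qquad\nabla_{\bar u}\partial_t^3\psi=O(n^{-2}).
$$
As $\sum_jw_j=0$, the quadratic Taylor polynomial of $\psi$ in $t$ contributes a function of $\bar u$ and $w\cdot w$. This is rotation invariant and causes no change. The remainder $\tilde\psi$ satisfies
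$$
\partial_t\tilde\psi=O(n^{-18}),\qquad\partial_t^2\tilde\psi=O(n^{-12}),\qquad\nabla_{\bar u}\partial_t\tilde\psi=O(n^{-14}).
$$
By (22), the mass derivatives change by $O(\sqrt p\,n^{-18}n^{-8})=O(n^{-24})$. The gradients in $w$ change by $O(rn^{-12}n^{-8})$, and those in $\bar u$ by $O(r\sqrt p\,n^{-14}n^{-8})$. The rotations add $O(r\sqrt p\,n^{-18}n^{-4})$. Each of the last three bounds is $O(n^{-21})$. The claim follows.

**3. The value at $\eta=0$.** Write $\psi(\bar u_l,t)+\psi(\bar u_l,-t)=\Theta(t^2)$. Up to a constant,

$$
\mathcal I(0,\gamma)=r\sum_{l\in Z,\,j\in P}\Theta\big((x'_{lj})^2\big)+\frac{r^2}2\sum_{l\ne l'}\big[K(\upsilon+\chi'_{ll'})+K(\upsilon-\chi'_{ll'})\big].\tag{23}
$$

In the relevant range, $\Theta''=(a\beta^4-1)/6+O(n^{-10})$. Expand $\Theta$ about the common value $x_{lj}^2=\vartheta^2/p$. The linear terms cancel, because $x_l'\cdot x_l'=\vartheta^2$. Moreover,
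$$
(x'_{lj})^2-x_{lj}^2=2x_{lj}(x'_{lj}-x_{lj})(1+O(n^{-2})),\qquad x_l'-x_l=\vartheta\gamma_l+O(\vartheta|\gamma_l|^2).
$$
So the first sum in (23) is a constant plus $\Lambda\sum_l\gamma_l\cdot\gamma_l+o(n^{-34})$.

Expand the second sum in powers of $\chi'$. Its quadratic part is $\frac{r^2}2K''(\upsilon)\operatorname{tr}(X'^2)$ plus a constant, where $X'=\sum_lx_l'x_l'^\top$. At $\gamma=0$ this matrix is $X=\vartheta^2L\Pi$. The difference $X'-X$ acts on $\mathfrak s_P$ and has trace zero. Hence
$$
\operatorname{tr}(X'^2)-\operatorname{tr}(X^2)=\operatorname{tr}\big((X'-X)^2\big)=O(n^{-22}),
$$
and the quadratic part changes by $O(n^{-36})$. By (19) and (22), the terms of order at least four change by
$$
O\big(r^2(\mu^2n^{-20}n^{-11}+n^{-16}n^{-22})\big)=o(n^{-34}),
$$
since $\mu^2=o(n^{-1})$. Together with (21) and Step 2, this proves the lemma. ∎

## C Supplementary material for Section 5

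We work with sign vectors $s=\sqrt p\,v\in\{\pm1\}^P$. A *block of index $\ell$* is a list of $\ell(p-1)$ sign vectors with $\sum ss^\top=\ell(pI-\mathbf 1\mathbf 1^\top)$. Its members necessarily have zero sum. Indices add under concatenation and are unchanged by permutations of $P$. The non-constant rows of a Sylvester–Hadamard matrix of order $p$ form a block of index one.

### C.1 Sign matrices with orthogonal columns

Much sharper counts are known for longer matrices [19]. The following elementary bound covers the shape that we need.

**Lemma 7.** *For $q$ a power of two, the number $A(q)$ of $\ell q\times q$ sign matrices with orthogonal columns satisfies*
$$
\log_2A(q)\ge q^2\big(\ell-\tfrac14\log_2q\,\log_2(\ell q+1)\big).
$$

*Proof.* Clearly $A(1)=2^\ell$. If $Y_1,\dots,Y_4$ are such matrices and $Y_1^\top Y_2=Y_3^\top Y_4$, then $\begin{pmatrix}Y_1&Y_2\\Y_3&-Y_4\end{pmatrix}$ has orthogonal columns. The product $Y_1^\top Y_2$ takes at most $(\ell q+1)^{q^2}$ values. By Cauchy–Schwarz, $A(2q)\ge A(q)^4/(\ell q+1)^{q^2}$. Take logarithms, divide by $4q^2$ and iterate. ∎

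### C.2 Proof of Lemma 5

We use concentration for a uniform random permutation of $p$ points [20]. A function that changes by at most $8$ under each transposition deviates from its mean by at least $t$ with probability at most $2e^{-t^2/(Cp)}$, where $C$ is an absolute constant.

Let $s,s'$ be sign vectors with zero sum, let $\varpi$ be a uniform permutation, and let $\kappa$ be a permutation with $f$ fixed points. Then

$$
\mathbb E[\varpi s\cdot s']=0,\qquad\big|\mathbb E[\kappa\varpi s\cdot\varpi s']\big|\le f+2 .\tag{24}
$$

Indeed, each coordinate moved by $\kappa$ contributes $-s\cdot s'/(p(p-1))$ to the second mean. The concentration inequality applies to both inner products.

**Construction.** Let $\ell=L/(2|G|)$. Let $h$ be the power of two in $[n\log^2n,\,2n\log^2n)$, and let $q=p/(2h)$. Choose $Y_1,\dots,Y_h$ independently and uniformly among the matrices of Lemma 7. With $\mathsf H$ a Sylvester–Hadamard matrix of order $h$, form the block matrix $Y=[\mathsf H_{\alpha\iota}Y_\iota]_{\alpha,\iota\le h}$. It has $p/2$ columns, and $Y^\top Y=(\ell p/2)I$.

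Block $0$ consists of two kinds of vectors:

- the vectors $(y,-y)$, for the rows $y$ of $Y$;
- the vectors $(s,s)$, for the non-constant rows $s$ of $\ell$ Sylvester–Hadamard matrices of order $p/2$, each with independently and uniformly permuted columns.

Adding the two Gram matrices shows that block $0$ has index $\ell$. Blocks $1,\dots,\ell$ are Sylvester blocks of index one. Apply an independent uniform permutation of $P$ to each of these $\ell+1$ blocks.

Let $G$ act on $P$ freely outside a set of fewer than $|G|$ fixed points. Take the images of all the vectors under all elements of $G$. The result is a $G$-invariant block of index $2\ell|G|=L$.

**Inner products.** Consider two different positions in this list, holding $gs$ and $g's'$. Suppose that $s,s'$ come from different blocks, or that $g\ne g'$. By (24), concentration and a union bound, all such inner products are $O(\sqrt{p\log p})$ with probability $1-o(1)$. The same holds for vectors $(s,s)$ from different Sylvester matrices in block $0$.

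Vectors from one Sylvester matrix are orthogonal, and so are the two kinds of vectors in block $0$. Distinct rows of $Y$ built from the same row of the $Y_\iota$ are orthogonal as well. For any other two rows of $Y$, the inner product is a sum of $h$ independent symmetric terms bounded by $q$. By Hoeffding's inequality, all these sums are $O(q\sqrt{h\log p})=O(p/\sqrt{n\log n})$ with probability $1-o(1)$.

All the bounds are $o(\mu p)$. So with probability $1-o(1)$ we obtain a design $\mathcal D$ with $G\subset\operatorname{Aut}(\mathcal D)$.

**No further automorphisms.** Let $\kappa\in\operatorname{Aut}(\mathcal D)$. Suppose first that $\kappa$ agrees with some $g\in G$ on at least $3p/4$ points. Then $\kappa v_l\cdot gv_l\ge1/2>\mu$, so $\kappa v_l=gv_l$ for every $l$. The $v_l$ span $\mathfrak s_P$, and hence $\kappa=g$.

Now fix $\kappa$ that agrees with every $g\in G$ on fewer than $3p/4$ points. If $\kappa$ is an automorphism, there is a map $b:\{1,\dots,\ell\}\to\{0,\dots,\ell\}$ such that, for each $t$, it sends the first vector of block $t$ into $\pm G\cdot(\text{block }b(t))$. Fix $b$, and call these events $\mathcal E_t$.

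Ignoring loops, the graph with edges $\{t,b(t)\}$ has at most one cycle in each component, so it is 3-colorable. There is thus a set $I\subset\{1,\dots,\ell\}$ with $|I|\ge\ell/3$ and $b(t)\notin I\setminus\{t\}$ for all $t\in I$.

Condition on the blocks outside $I$. The events $\mathcal E_t$, $t\in I$, are then independent. Each requires one of at most $N$ inner products of the form (24) to have modulus $p$, while their means have modulus at most $3p/4+2$. So each has probability at most $e^{-p/C'}$. A union bound over $\kappa$ and $b$ gives
$$
p!\,(\ell+1)^\ell\,e^{-p\ell/(3C')}=o(1),
$$
because $\ell\gg\log p$. Hence $\operatorname{Aut}(\mathcal D)=G$ with probability $1-o(1)$.

**Counting.** Fix all the random permutations so that at least half of the $A(q)^h$ choices of $(Y_1,\dots,Y_h)$ give a design with automorphism group $G$. The ordered list of vectors determines this choice. So each set $\{\pm v_l\}$ arises at most $(2N)^N$ times, and each equivalence class contains at most $p!$ sets. By Lemma 7, for large $n$,
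$$
\log_2A(q)^h\ge\frac{h\ell q^2}2=\frac{\ell p^2}{8h}\gtrsim\frac{n^9}{|G|\log^2n},
$$
whereas $\log\big((2N)^Np!\big)=O(n^6\log n)$. The lemma follows. ∎
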